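# Which Mixture Models Have One-Cluster Traps?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture model can fail by giving all of its weight to one component. Zhang, Poupart and Trimponias found that such one-cluster points can be local minima for Bernoulli mixtures, where they trap gradient descent (GD), but not for Gaussians with known covariance. We ask which property of the components is responsible, and answer for all regular exponential families. A family has no one-cluster traps, for any number of components, if and only if the second moment matrix of its sufficient statistic is a convex function of the mean. For two or more independent features of the same type, this means that the variance function is convex. Poisson and multinomial mixtures therefore have no such traps. With learned variances, by contrast, every non-Gaussian mixture of Gaussians has them. We also show that the ability of expectation-maximization (EM) to escape depends on the family. On a well-specified mixture of two gamma distributions, EM can collapse to one cluster from an open set of initializations, with arbitrarily large loss.

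## 1 INTRODUCTION

The EM algorithm [1] is the standard way to fit a mixture model, and most of what is known about its limits concerns Gaussians with known covariance. It converges globally for two balanced components [2, 3], while three components with fixed weights can produce bad local optima [4]. Learning the weights helps [5]. For univariate Gaussians with known variance, Balanov and Bendory [6] recently proved that it removes all bad local optima.

A learned weight can also become zero. Zhang, Poupart and Trimponias [7] studied the *one-cluster regions*, where a single component has all the weight. For two Gaussians with known covariance, both EM and GD leave these regions. For two products of Bernoullis, the regions contain local minima that trap GD, and [7] shows that EM escapes from some of them. The authors point out that the two models behave differently although both are exponential families. Their two calculations do not reveal why, or what to expect from a third family.

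In this paper we determine exactly which regular exponential families have one-cluster local minima. The criterion involves only second moments and can usually be checked in one line. We then show that one-cluster regions can trap EM as well. The conclusion of [7] asks whether EM almost always escapes regions with missing components. For general mixture models the answer is no, already with two components.

Our analysis uses Lindsay's gradient function [8]. For one-parameter families, the absence of traps follows from Shaked's theorem [9] that a mixture dominates, in the convex order, the family member with the same mean. We know of no earlier criterion for several parameters. Two local-to-global results are related to ours. Grünwald et al. [10] use a comparison of covariance matrices to decide when the gradient function is everywhere *at most* one, in order to construct e-values. We need the opposite inequality, for all mixtures at once. In optimal transport, Kim and McCann [11] turn nonnegative cross-curvature into a global convexity property, and our main proof is analogous to theirs.

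Section 2 fixes notation and Section 3 summarizes the results. Section 4 proves the criterion, and Section 5 applies it to common families. Section 6 constructs the traps for EM, and Section 7 concludes. Two proofs about the dynamics are given in the appendices.

## 2 BACKGROUND AND NOTATIONS

The components come from an exponential family with densities
$$f_\mu(x)=\exp\big(\theta^\top T(x)-K(\theta)\big)$$
with respect to a measure $\nu$, where $T(x)\in\mathbb R^d$. We assume that the family is *regular*: the set $\Theta=\{\theta:K(\theta)<\infty\}$ is nonempty and open, and $T$ is not confined to an affine hyperplane. Let $C$ be the closed convex hull of the support of $T$, and let $M$ be its interior.

We use the following standard facts [12]. The set $\Theta$ is convex, $K$ is analytic on it, and derivatives in $\theta$ may be taken under the integral. The mean map $\theta\mapsto\mu=\nabla K(\theta)$ is a diffeomorphism from $\Theta$ onto $M$. We index members by $\mu$ and write $\theta(\mu)$ for the inverse map.

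Let $\mathbb E_\mu$ denote expectation under $f_\mu$, and define
$$V(\mu)=\operatorname{Cov}_\mu(T),\qquad S(\mu)=\mathbb E_\mu[TT^\top],\qquad F(\mu,s)=\mathbb E_\mu\big[e^{s^\top T}\big].$$
The Jacobian of $\theta(\mu)$ is $V(\mu)^{-1}$, and $F(\mu,s)$ is finite exactly when $\theta(\mu)+s\in\Theta$. We call $S$ *convex* if the function $S_u=u^\top Su$ is convex on $M$ for every $u\in\mathbb R^d$.

The model and the true distribution are
$$p=\sum_{c=1}^m\pi_cf_{\mu_c},\qquad p^*=\sum_{c=1}^{m^*}\pi_c^*f_{\mu_c^*},$$
where $m\ge2$ and the true weights are positive. We abbreviate $f_{\mu_c}$ to $f_c$. An unmarked $\mathbb E$ refers to $p^*$. The population loss is $\ell(p)=\mathrm{KL}(p^*\|p)$, which is the cross entropy up to a constant.

### 2.1 EM algorithm

Put $Z_c=\mathbb E[f_c/p]$, so that $\sum_c\pi_cZ_c=1$. With primes marking updated values, an EM step is
$$\pi_c'=\pi_cZ_c,\qquad \mu_c'=\mathbb E[Tf_c/p]/Z_c.\tag{2.1}$$
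It never increases $\ell$ [1], and it satisfies
$$\sum_c\pi_c'\mu_c'=\bar\mu,\qquad\text{where }\ \bar\mu:=\mathbb E[T]=\sum_c\pi_c^*\mu_c^*.\tag{2.2}$$

### 2.2 Gradient descent

As in [7], GD acts on the weights and means with step size $\alpha$, and projects the weights onto the simplex. For $m=2$ this gives
$$\pi_1'=\Big[\pi_1+\frac\alpha2(Z_1-Z_2)\Big]_0^1,\qquad \mu_c'=\mu_c+\alpha V(\mu_c)^{-1}\,\mathbb E\Big[\frac{\pi_cf_c}{p}(T-\mu_c)\Big],\tag{2.3}$$
where $[\cdot]_0^1$ clips to $[0,1]$. Our statements about GD are local, so the means need no projection.

### 2.3 One-cluster points and traps

A *one-cluster point* is a parameter with exactly one nonzero weight. Let $f_0=f_{\bar\mu}$, $\theta_0=\theta(\bar\mu)$ and $\ell_0=\ell(f_0)$. The loss of a single component is strictly convex in $\theta$ and is minimized at $\theta_0$. Thus $\ell_0$ is the smallest loss of a one-cluster point.

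**Definition 2.1.** A *trap* is a one-cluster point that is a local minimum of $\ell$ and has $p\ne p^*$. A family is *trap-free* if there is no trap for any finite mixture $p^*$ and any $m\ge2$.

When the only active component is $f_0$, an empty component with mean $\mu$ has growth factor
$$Z(\mu)=\mathbb E[f_\mu/f_0]=\mathbb E_\mu[R]\in(0,\infty],\qquad R:=p^*/f_0.$$
Up to an additive constant, this is Lindsay's gradient function. With $s=\theta(\mu)-\theta_0$ we have $f_\mu/f_0=e^{s^\top T}/F(\bar\mu,s)$, and hence
$$Z(\mu)=\frac{\sum_c\pi_c^*F(\mu_c^*,s)}{F\big(\sum_c\pi_c^*\mu_c^*,\,s\big)}.\tag{2.4}$$

## 3 MAIN CONTRIBUTIONS

Our first result is the characterization, proved in Theorem 4.1.

**Result 3.1.** *A regular exponential family is trap-free if and only if $S$ is convex. If $S$ is not convex, GD can be trapped when it fits two components to a balanced mixture of two components.*

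No separation or balance is assumed in the positive direction, and the numbers of true and fitted components are arbitrary. Theorems 5.1 and 5.2 make the criterion concrete.

**Result 3.2.** *With at least two independent features from the same one-parameter family, the model is trap-free if and only if the variance function is convex. If $T$ is bounded, the family can be trap-free only when $C$ is a simplex.*

Table 1 lists some consequences.

| Component family | Traps |
|---|---|
| Any one-parameter family | none (also by [9]) |
| Gaussian with known covariance | none ([7] for two components) |
| Independent Poissons | none |
| Independent gammas or negative binomials with known shapes | none |
| Multinomial | none |
| Centered Gaussian with diagonal covariance | none |
| Centered Gaussian with full covariance, dimension at least 2 | for some $p^*$ |
| A Bernoulli feature and at least one other independent feature | for some $p^*$ |
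| At least two independent binomials | for some $p^*$ ([7] for Bernoullis) |
| Gaussian with unknown mean and variance | for every $p^*\ne f_0$ |
| Gamma, beta, Dirichlet, von Mises–Fisher, Ising | for every $p^*\ne f_0$ |

*Table 1: One-cluster traps in common families. In the last row all parameters are learned.*

The third result concerns EM and is stated formally in Theorem 6.2.

**Result 3.3.** *There are balanced mixtures of two gamma distributions on which EM, fitting two gammas, loses one component at a geometric rate from an open set of initializations. The limiting loss can be arbitrarily large.*

Theorem 6.3 adds a family on ten points in which EM has an attracting one-cluster fixed point with finite parameters.

## 4 A CRITERION FOR ONE-CLUSTER TRAPS

### 4.1 The growth factor

We first reduce the problem to the inequality $Z\ge1$. Part (a) below extends the argument given for Bernoullis in [7].

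**Lemma 4.1.** *Suppose $p^*\neq f_0$.*

*(a) If $Z(\mu^\circ)<1$, then the point with $\pi_m=1$, $\mu_m=\bar\mu$ and $\mu_1=\dots=\mu_{m-1}=\mu^\circ$ is a trap. For $m=2$, it has a neighborhood from which GD, with any small enough step size, reaches $\pi_1=0$ in finitely many steps and converges to a one-cluster point.*

*(b) If $Z\ge1$ on $M$, then $Z>1$ on an open set of full measure, and there is no trap for any $m$.*

*Proof.* (a) Let $\theta,\tilde\theta,\theta_c^*$ be the natural parameters of $\mu,\tilde\mu,\mu_c^*$. Then
$$\mathbb E[f_\mu/f_{\tilde\mu}]=\sum_c\pi_c^*\exp\big(K(\theta+\theta_c^*-\tilde\theta)-K(\theta)-K(\theta_c^*)+K(\tilde\theta)\big).\tag{4.1}$$
This function is finite on an open set and analytic there. It is therefore below one near $(\mu^\circ,\bar\mu)$. Near the given point, the inequality $\log y\le y-1$ yields
$$\ell(p)-\ell(f_m)=-\mathbb E\log\frac p{f_m}\ \ge\ \sum_{c<m}\pi_c\big(1-\mathbb E[f_c/f_m]\big).\tag{4.2}$$
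The right side is nonnegative and $\ell(f_m)\ge\ell_0$, so the point is a local minimum. The statement about GD is proved in Appendix A.

(b) In natural coordinates, $Z$ is finite exactly on $\Theta\cap\bigcap_c(\Theta+\theta_0-\theta_c^*)$. This is an open convex set containing $\theta_0$, and $Z$ is analytic on it. Suppose that $Z\equiv1$ there. By (2.4), $T$ then has the same moment generating function near zero under $p^*$ and $f_0$, and hence the same law. Since $R$ is a function of $T$, this gives $p^*=f_0$, a contradiction. Thus $\{Z=1\}$ is a null set. The set $\{Z>1\}$ is open because $Z$ is lower semicontinuous, by Fatou's lemma.

Now take any one-cluster point. If its active mean differs from $\bar\mu$, it is not a local minimum. Otherwise, move an empty component by an arbitrarily small amount to a mean $\mu$ with $Z(\mu)>1$, which leaves the loss unchanged, and give it weight $\epsilon$. By concavity of the logarithm and monotone convergence,
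$$\frac{\ell_0-\ell\big((1-\epsilon)f_0+\epsilon f_\mu\big)}{\epsilon}\longrightarrow Z(\mu)-1>0\qquad(\epsilon\downarrow0).\tag{4.3}$$
So the point is not a local minimum. ∎

### 4.2 From second moments to moment generating functions

By (2.4), the inequality $Z\ge1$ is Jensen's inequality for $F(\cdot,s)$. For small $s$ it is governed by $S$. The next identity shows that $S$ also governs it for large $s$.

**Lemma 4.2 (curvature identity).** *Let $\mu\in M$, and let $\tilde\mu\in M$ have natural parameter $\theta(\mu)+s$. For $v\in\mathbb R^d$ put $u=V(\mu)^{-1}v$. Then*
$$\frac{d^2}{dt^2}F(\mu+tv,s)\Big|_{t=0}=F(\mu,s)\Big[S_u(\tilde\mu)-S_u(\mu)-\nabla S_u(\mu)^\top(\tilde\mu-\mu)\Big],\tag{4.4}$$
*where $u$ is held fixed in the gradient.*

*Proof.* Let $\theta_t=\theta(\mu+tv)$, whose derivative at $t=0$ is $u$. We have $\partial_t\log f_{\mu+tv}=\dot\theta_t^\top(T-\mu-tv)$. Differentiating once more gives
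$$\partial_t^2f_{\mu+tv}\big|_{t=0}=f_\mu h,\qquad h=(u^\top T)^2-A(T),$$
for some affine function $A$.

The integrals $\int f_{\mu+tv}\,d\nu=1$ and $\int Tf_{\mu+tv}\,d\nu=\mu+tv$ are affine in $t$. Hence
$$\mathbb E_\mu[h]=0,\qquad \mathbb E_\mu[hT]=0.\tag{4.5}$$
Define $H(\lambda)=\mathbb E_\lambda[h]=S_u(\lambda)-A(\lambda)$ for $\lambda\in M$. By (4.5),
$$H(\mu)=0,\qquad \nabla H(\mu)=V(\mu)^{-1}\mathbb E_\mu[h\,(T-\mu)]=0.$$
Thus $A$ is the tangent plane of $S_u$ at $\mu$, and $H(\tilde\mu)$ is the bracket in (4.4).

Finally, $e^{s^\top T}f_\mu=F(\mu,s)f_{\tilde\mu}$. The left side of (4.4) is therefore $\int e^{s^\top T}f_\mu h\,d\nu=F(\mu,s)H(\tilde\mu)$. ∎

**Theorem 4.1.** *For a regular exponential family, the following are equivalent.*

1. *The family is trap-free.*
2. *There is no trap when $m=m^*=2$ and $\pi_1^*=\pi_2^*=1/2$.*
3. *$S$ is convex.*
4. *$F(\cdot,s):M\to(0,\infty]$ is convex for every $s\in\mathbb R^d$.*

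*If they fail, GD is trapped as in Lemma 4.1(a) for some balanced mixture of two components.*

*Proof.* The implication (1)⇒(2) is immediate.

(2)⇒(3). Suppose that some $S_u$ is not convex. Being continuous, it is not midpoint convex. So there are $\mu_1^*,\mu_2^*$ with midpoint $\bar\mu$ such that
$$\beta:=S_u(\bar\mu)-\tfrac12S_u(\mu_1^*)-\tfrac12S_u(\mu_2^*)>0.$$
Let $p^*$ be their balanced mixture, and set $s=\tau u$ in (2.4). The numerator and denominator agree to first order in $\tau$, and
$$Z=1-\tfrac12\beta\tau^2+O(\tau^3).$$
For small $\tau\ne0$ we get $Z<1$, and in particular $p^*\ne f_0$. Lemma 4.1(a) gives a trap and also proves the last assertion of the theorem.

(3)⇒(4). Fix $s$ and $a,b\in M$. We may assume that $F(a,s)$ and $F(b,s)$ are finite. By (3), the bracket in (4.4) is nonnegative. It therefore suffices to show that $F(\cdot,s)$ is finite on the whole segment $[a,b]$.

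Let $J$ be the set of $\tau\in[0,1]$ for which $F(\cdot,\tau s)$ is finite on $[a,b]$. It contains $0$. It is open in $[0,1]$, because $\Theta$ is open and $\theta([a,b])$ is compact. For $\tau\in J$, Lemma 4.2 shows that $F(\cdot,\tau s)$ is convex on the segment. Since $e^{\tau y}\le1+e^y$, it follows that
$$F(\mu,\tau s)\le\max\{F(a,\tau s),F(b,\tau s)\}\le1+\max\{F(a,s),F(b,s)\}$$
for all $\mu\in[a,b]$. This bound does not depend on $\tau$, so $J$ is closed by Fatou's lemma. Hence $J=[0,1]$.

(4)⇒(1). Jensen's inequality in (2.4) gives $Z\ge1$. If $p^*\ne f_0$, apply Lemma 4.1(b). If $p^*=f_0$, every one-cluster local minimum has $p=f_0=p^*$ and is not a trap. ∎

**Relation to optimal transport.** In differential form, condition (3) reads
$$\partial_v^2(u^\top Vu)+2(u^\top v)^2\ge0\quad\text{for all }u,v.$$
The first term is minus the Ma–Trudinger–Wang tensor of the cost $K(\theta-\tilde\theta)$, in the form given by Khan and Zhang [13, Eq. (6)]. This explains the analogy with [11]. The conditions studied there prescribe the sign of the tensor, whereas ours compares it with $2(u^\top v)^2$.

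### 4.3 Escape in trap-free families

The contrast between exponential and linear escape, found for Gaussians in [7], has a counterpart in every trap-free family.

**Corollary 4.1.** *Let $S$ be convex, $p^*\neq f_0$ and $m=2$. For almost every $\mu^\circ$, there are $\kappa>0$ and a neighborhood of $(\pi_1,\mu_1,\mu_2)=(0,\mu^\circ,\bar\mu)$ on which, whenever $\pi_1>0$,*
$$\pi_1'\ge(1+\kappa)\pi_1\ \text{ for EM},\qquad \pi_1'\ge\min\{1,\pi_1+\alpha\kappa/2\}\ \text{ for GD}.$$
*Moreover, for all small $\epsilon>0$, the EM iterates started at $(\epsilon,\mu^\circ,\bar\mu)$ have no one-cluster limit point.*

*Proof.* By Theorem 4.1 and Lemma 4.1(b), $Z(\mu^\circ)>1$ for almost every $\mu^\circ$. By Fatou's lemma, $Z_1\ge1+\kappa$ on a neighborhood of the point. There $Z_2\le1$, because $\pi_1Z_1+\pi_2Z_2=1$. The two bounds follow from (2.1) and (2.3).

By (4.3), the initial loss is strictly below $\ell_0$, and EM cannot increase it. The loss is lower semicontinuous in the parameters and is at least $\ell_0$ at every one-cluster point. This proves the last claim. ∎

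## 5 COMMON COMPONENT FAMILIES

### 5.1 Independent features

Suppose that each component has $D$ independent features. Feature $i$ comes from a regular one-parameter family with variance function $V_i$. In this subsection, $\mu_i$ denotes the $i$th coordinate of $\mu$.

**Theorem 5.1.** *This family is trap-free if and only if*
$$\operatorname{diag}\big(V_1''(\mu_1),\dots,V_D''(\mu_D)\big)+2\,\mathbf 1\mathbf 1^\top\succeq0\quad\text{for all }\mu\in M.\tag{5.1}$$
*The condition always holds when $D=1$. If $D\ge2$ and all features have the same variance function, it holds if and only if that function is convex.*

*Proof.* We have $S_u(\mu)=\sum_iu_i^2V_i(\mu_i)+(u^\top\mu)^2$. Its second derivative in direction $v$ is
$$\sum_iV_i''(\mu_i)w_i^2+2\Big(\sum_iw_i\Big)^2,\qquad w_i=u_iv_i.$$
The vector $w$ is arbitrary, so Theorem 4.1 gives (5.1).

For $D=1$, take $v=1$ in the proof of Lemma 4.2. By (4.5),
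$$u^2S''(\mu)=\mathbb E_\mu[(uT)^2h]=\mathbb E_\mu[h^2]\ge0.$$

For a common variance function, convexity clearly implies (5.1). For the converse, take $\mu_1=\mu_2$ and $w=(1,-1,0,\dots,0)$. ∎

This accounts for both cases in [7]. The Gaussian variance function is constant, while the Bernoulli variance function $\mu(1-\mu)$ is strictly concave. The same is true of the binomial one, $\mu-\mu^2/N$. The Poisson, gamma and negative binomial variance functions are $\mu$, $\mu^2/k$ and $\mu+\mu^2/k$, where $k$ is the known shape. All three are convex, so any combination of such features is trap-free. A centered Gaussian feature with unknown variance corresponds to the gamma case $k=1/2$.

**Mixed data.** A Bernoulli feature gives the matrix in (5.1) a zero diagonal entry, and all off-diagonal entries equal $2$. So one Bernoulli feature together with any other feature produces traps. A binomial feature with $N$ trials together with a gamma feature of shape $k$ is trap-free exactly when $(1-1/N)(1+1/k)\ge1$, that is, when $N\ge k+1$.

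### 5.2 Dependent features and learned dispersion

For Gaussians with known covariance $\Sigma$, the matrix $S=\Sigma+\mu\mu^\top$ is convex. For the multinomial with $N$ trials, with one count omitted,
$$S_u(\mu)=\sum_iu_i^2\mu_i+(1-1/N)(u^\top\mu)^2$$
is also convex. For centered Gaussians with full covariance, $T$ lists the entries $x_ix_j$ with $i\le j$. If $x_1,x_2$ have unit variances and covariance $t$, the second moment of $x_1^2-x_2^2$ is $4-4t^2$. This is not convex in $t$, so the family has traps.

Many other families are decided by the shape of $C$ alone. A point $e\in C$ is *exposed* by a vector $\xi$ if $\xi^\top(y-e)<0$ for all $y\in C\setminus\{e\}$.

**Lemma 5.1.** *Let $\xi$ expose $e$, and let $\theta\in\Theta$. Then $\theta+t\xi\in\Theta$ for $t\ge0$. Let $\mu(t)$ be the corresponding mean. If $g$ is continuous and $|g(y)|\le Be^{B|y|}$ for some $B$, then $\mathbb E_{\mu(t)}[g(T)]\to g(e)$ as $t\to\infty$.*

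*Proof.* Translate so that $e=0$, and let $P$ be the law of $T$ under $\theta$. The first claim holds because $\xi^\top y\le0$ on $C$.

Fix $r>0$. Compactness of $C\cap\{|y|=r\}$ and convexity of $C$ give $c>0$ such that $\xi^\top y\le-c|y|$ for all $y\in C$ with $|y|\ge r$. Hence, for $t\ge B/c$,
$$\int_{|y|\ge r}e^{B|y|+t\xi^\top y}\,dP\le e^{(B-tc)r}.$$
Also $P(|y|<r)>0$, since otherwise $C$ would lie in the half-space $\xi^\top y\le-cr$.

This last fact holds for every radius. Choose $r'>0$ with $|\xi|r'<cr$. The normalizing constant satisfies
$$\int e^{t\xi^\top y}\,dP\ge P(|y|<r')\,e^{-t|\xi|r'}.$$
So both the probability of $\{|y|\ge r\}$ and its contribution to the expectation of $g$ tend to zero. Since $r$ is arbitrary and $g$ is continuous, the claim follows. ∎

**Theorem 5.2.**

*(a) Suppose that some convex combination of extreme points of $C$ lies in $M$, as is the case when $T$ is bounded. If the family is trap-free, then $C$ is a simplex.*

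*(b) Suppose that $T(x)$ is an exposed point of $C$ for almost every $x$. Then every $p^*\ne f_0$ has a trap, for every $m\ge2$.*

*Proof.* (a) By Straszewicz's theorem, every extreme point of a closed convex set is a limit of exposed points [14, Theorem 18.6]. Since $M$ is open, some convex combination $\mu=\sum_j\lambda_je_j$ of exposed points lies in $M$. By Carathéodory's theorem we may use at most $d+1$ of them.

Lemma 5.1 provides means $\mu_j(t)\to e_j$ with $F(\mu_j(t),s)\to e^{s^\top e_j}$ for every $s$. Fatou's lemma and Theorem 4.1(4) give
$$F(\mu,s)\le\liminf_{t\to\infty}F\Big(\sum_j\lambda_j\mu_j(t),s\Big)\le\sum_j\lambda_je^{s^\top e_j}.$$
Replacing $s$ by $\tau s$ and letting $\tau\to\infty$ shows that $s^\top T\le\max_js^\top e_j$ almost surely. This holds for every $s$, so $C$ is the convex hull of the $e_j$. Since $C$ has nonempty interior, it is a simplex.

(b) We can write $R=g(T)$, where $g$ is a finite sum of exponentials of affine functions. Under $f_0$, the ratio $R$ has mean one and is not constant. Hence $g(e)<1$ at some exposed point $e$. Lemma 5.1 gives $Z(\mu(t))\to g(e)<1$, and Lemma 4.1(a) applies. ∎

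Part (b) covers Bernoulli products and Ising models, where $T$ can be taken to be a vector of zeros and ones. It covers the gamma, beta, Dirichlet and von Mises–Fisher families, where $T(x)$ lies on the boundary of a strictly convex $C$. It also covers Gaussians with unknown mean and unknown spherical, diagonal or full covariance. In those families, $-|x-x_0|^2$ is an affine function of $T$ that exposes $T(x_0)$.

## 6 ONE-CLUSTER TRAPS FOR EM

Under GD, a nearly empty component barely moves, so any point with $Z<1$ is enough to hold it. Under EM, the component keeps moving and climbs $Z$, as [7] observed for Bernoullis. To trap EM we therefore look for a *local maximum* of $Z$ below one.

### 6.1 Mixture of two gammas

Let $g(x\mid a,b)=b^ax^{a-1}e^{-bx}/\Gamma(a)$ for $x>0$, with both parameters learned. Here $T=(\log x,x)$. A gamma distribution with large shape is concentrated near one point $x$, and its growth factor is close to $R(x)$. This suggests the following criterion, which is proved in Appendix B.

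**Theorem 6.1.** *Let $p^*$ be a finite gamma mixture and $m=2$. Suppose that some $x_0>0$ satisfies*
$$R'(x_0)=0,\qquad R''(x_0)<0,\qquad R(x_0)<\kappa<1.\tag{6.1}$$
*Then there is a nonempty open set of initializations, with both weights positive, from which EM satisfies*
$$\pi_1^{(t)}+|\mu_2^{(t)}-\bar\mu|=O(\kappa^t),\qquad \ell(p^{(t)})\to\ell_0.$$

Condition (6.1) can hold even when the model is well specified.

**Theorem 6.2.** *Let*
$$p^*=\tfrac12\,g(\cdot\mid\delta,1)+\tfrac12\,g(\cdot\mid\tfrac12,\delta^2).$$
*For all small enough $\delta>0$, the conclusion of Theorem 6.1 holds with $\kappa=1/2$. Moreover, $\ell_0\ge c\log(1/\delta)$ for an absolute constant $c>0$, while the minimum loss is zero.*

*Proof.* Let $\psi$ be the digamma function. As $\delta\to0$,
$$\mathbb E[x]=\frac\delta2+\frac1{4\delta^2},\qquad \mathbb E[\log x]=\frac{\psi(\delta)+\psi(1/2)}2-\log\delta\sim-\frac1{2\delta}.$$
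The parameters $(a_0,b_0)$ of $f_0$ solve
$$a_0/b_0=\mathbb E[x],\qquad \log a_0-\psi(a_0)=\log\mathbb E[x]-\mathbb E[\log x].$$
The function $\log a-\psi(a)$ is decreasing and is asymptotic to $1/a$ at zero. Therefore $a_0\sim2\delta$, $b_0\sim8\delta^3$ and $b_0^{a_0}\to1$.

The density ratio is
$$R(x)=\frac{\Gamma(a_0)}{2b_0^{a_0}}\,x^{-a_0}e^{b_0x}\left(\frac{x^\delta e^{-x}}{\Gamma(\delta)}+\frac{\delta\sqrt x\,e^{-\delta^2x}}{\Gamma(1/2)}\right).$$
Since $\Gamma(a)\sim1/a$ at zero, $R$ converges in $C^2$ on compact subsets of $(0,\infty)$ to
$$R_\infty(x)=\tfrac14\big(e^{-x}+\gamma\sqrt x\big),\qquad \gamma=1/\Gamma(1/2)=0.564\ldots$$

We have $R_\infty'(x)=(\gamma-2\sqrt x\,e^{-x})/(8\sqrt x)$. On $(0,1/2)$, the function $2\sqrt x\,e^{-x}$ has positive derivative and rises from $0$ to $\sqrt{2/e}>\gamma$. Thus $R_\infty$ has a nondegenerate local maximum in $(0,1/2)$. Its value is below $(1+\gamma)/4<1/2$. This maximum persists for small $\delta$, which gives (6.1).

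For the loss, let $I=[\delta^{-2},2\delta^{-2}]$. The second true component gives $p^*(I)\ge\beta$ for an absolute constant $\beta>0$. For small $\delta$ we have $b_0x\le1$ on $I$, so
$$f_0(I)=\frac1{\Gamma(a_0)}\int_I(b_0x)^{a_0}e^{-b_0x}\,\frac{dx}x\le\frac{\log2}{\Gamma(a_0)}=O(\delta).$$
The data processing inequality yields $\ell_0\ge\beta\log(1/f_0(I))-\log2$, which completes the proof. ∎

A point satisfying (6.1) persists under small changes of $p^*$, so the failure occurs on an open set of true parameters. It has positive probability under any initialization with an everywhere positive density.

### 6.2 A stable one-cluster point

The gamma construction starts one component close to a point mass. Such concentration is not needed in general.

**Theorem 6.3.** *There are a two-parameter exponential family on ten points and a balanced mixture $p^*\ne f_0$ of two of its members with the following property. EM with $m=2$ has a fixed point $(0,\mu^\circ,\bar\mu)$, with $\mu^\circ\in M$, that attracts a neighborhood of itself at a geometric rate.*

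*Proof.* Choose a quartic polynomial $Q$ with nondegenerate local maxima at $z_0,z_1\in(0,1)$ and $Q(z_1)<Q(z_0)$. In the Bernstein basis, $Q(z)$ is the mean of $b_y$ for $y\sim\mathrm{Bin}(4,z)$, for some numbers $b_0,\dots,b_4$. For $L>4$ and small $\epsilon>0$, put
$$t_y=\operatorname{arccosh}\big(e^{L-y}(1+\epsilon b_y)\big).$$
The sample space consists of the pairs $(\sigma,y)\in\{\pm1\}\times\{0,\dots,4\}$. We set $\nu(\sigma,y)=\binom4y$ and $T=(\sigma t_y,y)$.

Define
$$r:=1+\epsilon b_y=\tfrac12e^{-L}\big(e^{y+\sigma t_y}+e^{y-\sigma t_y}\big),$$
and let $\Phi(\theta)$ be the mean of $r$ under $\theta$. The function $\Phi$ is even in its first argument, and $\Phi(0,\operatorname{logit}z)=1+\epsilon Q(z)$. Hence both points $\vartheta_j=(0,\operatorname{logit}z_j)$, $j=0,1$, are critical for $\Phi$.

Let $p^*$ be the density with parameter $\vartheta_0$ multiplied by $r/\Phi(\vartheta_0)$. It is the balanced mixture of the members with parameters $\vartheta_0+(\pm1,1)$. Since $\nabla\Phi=\operatorname{Cov}(r,T)$ vanishes at $\vartheta_0$, the multiplication preserves the mean of $T$. Thus $\theta_0=\vartheta_0$ and $Z=\Phi/\Phi(\vartheta_0)$. Let $\mu^\circ$ be the mean at $\vartheta_1$. Then $Z(\mu^\circ)<1$.

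At the critical point $\vartheta_1$,
$$\nabla^2\Phi=\operatorname{Cov}(r,TT^\top)=\epsilon\operatorname{diag}\big(\operatorname{Cov}(b_y,t_y^2),\ \operatorname{Cov}(b_y,y^2)\big),$$
where $y\sim\mathrm{Bin}(4,z_1)$. The choice of $z_1$ gives $\operatorname{Cov}(b_y,y)=0$ and $\operatorname{Cov}(b_y,y^2)<0$. At $\epsilon=0$ we have $t_y=L+\log2-y+O(e^{-2L})$, so $\operatorname{Cov}(b_y,t_y^2)\to\operatorname{Cov}(b_y,y^2)$ as $L\to\infty$. Taking $L$ large and then $\epsilon$ small makes the Hessian negative definite.

Put $q=f_{\mu^\circ}R/Z(\mu^\circ)$. In natural coordinates at $\vartheta_1$,
$$0=\nabla\log Z=\mathbb E_q[T]-\mu^\circ,\qquad 0\succ\nabla^2\log Z=\operatorname{Cov}_q(T)-V(\mu^\circ).$$
The first identity shows that $(0,\mu^\circ,\bar\mu)$ is fixed by EM. The EM map is smooth near this point, because the sample space is finite. By (2.1) and (2.2), its Jacobian in the order $(\pi_1,\mu_2,\mu_1)$ is block triangular, with diagonal blocks
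$$Z(\mu^\circ),\qquad0,\qquad\operatorname{Cov}_q(T)\,V(\mu^\circ)^{-1}.$$
All eigenvalues lie in $[0,1)$, so the point attracts a neighborhood geometrically. ∎

## 7 CONCLUSIONS

For regular exponential families, one-cluster local minima are governed by the convexity of the second moment as a function of the mean. The dividing line does not run between discrete and continuous data. Poisson and multinomial mixtures behave like Gaussians with known covariance, while Gaussians with learned variances behave like Bernoullis. EM can also be trapped, with two components and a correct model.

We have given examples for EM but no classification of the families that trap it. It also remains to find a criterion for regions with $k\ge2$ active components, where the reference density is itself a mixture and (2.4) no longer applies.

## References

[1] A. P. Dempster, N. M. Laird, and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society, Series B*, 39(1):1–38, 1977.

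[2] J. Xu, D. Hsu, and A. Maleki. Global analysis of expectation maximization for mixtures of two Gaussians. In *NIPS*, 2016.

[3] C. Daskalakis, C. Tzamos, and M. Zampetakis. Ten steps of EM suffice for mixtures of two Gaussians. In *COLT*, 2017.

[4] C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright, and M. I. Jordan. Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences. In *NIPS*, 2016.

[5] J. Xu, D. Hsu, and A. Maleki. Benefits of over-parameterization with EM. In *NeurIPS*, 2018.

[6] A. Balanov and T. Bendory. Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252, 2026.

[7] G. Zhang, P. Poupart, and G. Trimponias. Comparing EM with GD in mixture models of two components. In *UAI*, 2019. arXiv:1907.03783.

[8] B. G. Lindsay. The geometry of mixture likelihoods: A general theory. *The Annals of Statistics*, 11(1):86–94, 1983.

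[9] M. Shaked. On mixtures from exponential families. *Journal of the Royal Statistical Society, Series B*, 42(2):192–198, 1980.

[10] P. Grünwald, T. Lardy, Y. Hao, S. K. Bar-Lev, and M. de Jong. Optimal e-values for exponential families: The simple case. arXiv:2404.19465, 2024.

[11] Y.-H. Kim and R. J. McCann. Towards the smoothness of optimal maps on Riemannian submersions and Riemannian products (of round spheres in particular). *Journal für die reine und angewandte Mathematik*, 664:1–27, 2012.

[12] L. D. Brown. *Fundamentals of Statistical Exponential Families*. Institute of Mathematical Statistics, 1986.

[13] G. Khan and J. Zhang. The Kähler geometry of certain optimal transport problems. arXiv:1812.00032, 2018.

[14] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

## A Proof of the GD statement in Lemma 4.1

By (4.1), there are $\kappa>0$ and a compact neighborhood $\mathcal N$ of $(0,\mu^\circ,\bar\mu)$ on which
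$$Z_1\le\mathbb E[f_1/f_2]/\pi_2\le1-2\kappa.$$
On $\mathcal N$, the parameters $\theta(\mu_1)+\theta_c^*-\theta(\mu_2)$ stay in a compact subset of $\Theta$. Hence $\mathbb E[|T|f_1/f_2]$ is bounded there. Also $Z_2\ge1$, since $\pi_1Z_1+\pi_2Z_2=1$.

Substitute $\pi_2f_2/p=1-\pi_1f_1/p$ into (2.3). For all small enough $\alpha\le1$, we obtain
$$\pi_1'\le\max\{0,\pi_1-\alpha\kappa\},\qquad|\mu_1'-\mu_1|\le A\alpha\pi_1,\qquad|\mu_2'-\bar\mu|\le(1-c\alpha)|\mu_2-\bar\mu|+A\alpha\pi_1,$$
where $A,c>0$ do not depend on $\alpha$.

While the iterates remain in $\mathcal N$, at most $1+\pi_1^{(0)}/(\alpha\kappa)$ of them have $\pi_1>0$. Therefore
$$\sum_t\alpha\pi_1^{(t)}\le(1+1/\kappa)\,\pi_1^{(0)}.$$
The distances $|\mu_1-\mu^\circ|$ and $|\mu_2-\bar\mu|$ thus grow by at most $A(1+1/\kappa)\pi_1^{(0)}$ in total. By induction, iterates that start close enough to the point never leave $\mathcal N$.

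After finitely many steps, $\pi_1=0$. From then on, $\pi_1$ and $\mu_1$ are constant, and $\mu_2\to\bar\mu$ geometrically. ∎

## B Proof of Theorem 6.1

Let the first component have shape $n$, and let $y$ be its mean of $x$. We measure the distance to the limiting configuration by
$$\rho=(y-x_0)^2+1/n,\qquad \eta=\pi_1\sqrt n+|\mu_2-\bar\mu|.$$
Limits below are taken along arbitrary sequences of states with $\pi_1>0$ and $(\rho,\eta)\to0$. Constants depend only on $p^*$, $x_0$ and $\kappa$.

Call a function *moderate* if its absolute value is at most $B(x^{-B}+e^{Bx})$ for some $B$. Sums and products of moderate functions are moderate. The gamma moment formulas, Stirling's formula and the central limit theorem give the following facts as $\rho\to0$.

* Each fixed moderate function has bounded mean under $f_1$. In particular, $\mu_1$ is bounded.
* $\mathbb E_{\mu_1}(x-x_0)^2=(y-x_0)^2+y^2/n\asymp\rho$, and $\mathbb E_{\mu_1}(x-x_0)^6=O(\rho^3)$.
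* $\sup_xf_1(x)=O(\sqrt n)$.
* Under $f_1$, the variable $\sqrt n(x-y)$ converges in law to $N(0,x_0^2)$.

**Lemma B.1.** *Let $\Delta=R(x_0)-Z(\mu_1)$. There is $r_1>0$ such that $\Delta\asymp\rho$ whenever $\rho\le r_1$. Also, $\mathbb E_{\mu_1}(R-R(x_0))^2\to0$.*

*Proof.* The function $R$ is smooth and moderate. Hence there is a moderate $G$ with
$$\big|R(x)-R(x_0)-\tfrac12R''(x_0)(x-x_0)^2\big|\le|x-x_0|^3G(x).$$
By the Cauchy–Schwarz inequality, the right side has mean $O(\rho^{3/2})$. Since $R''(x_0)<0$, the first claim follows. The second follows in the same way from a bound $|R(x)-R(x_0)|\le|x-x_0|G(x)$. ∎

**Lemma B.2.** *There are $r\in(0,r_1]$ and $A>0$ such that, if $\rho+\eta\le r$, one EM step gives*
$$\rho'\le r_1,\qquad\eta'\le\kappa\eta,\qquad\Delta'\le\Delta+A\eta.$$

*Proof.* Put $w=p^*/p$. The functions $p^*$, $T$ and $1/f_2$ are moderate, uniformly for $\mu_2$ near $\bar\mu$. By the mean value theorem and the bound on $\sup f_1$,
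$$|w-R|\le\Big|\frac{p^*}{\pi_2f_2}-\frac{p^*}{f_0}\Big|+\frac{\pi_1f_1\,p^*}{(\pi_2f_2)^2}\le\eta G\tag{B.1}$$
for a fixed moderate function $G$. Together with Lemma B.1, this gives
$$Z_1=\mathbb E_{\mu_1}[w]=Z(\mu_1)+O(\eta)\to R(x_0)>0,\qquad \operatorname{Var}_{\mu_1}(w)\to0.$$

*The first component moves little.* Let $q=f_1w/Z_1$. By (2.1), the updated density $f_1'$ has the same mean of $T$ as $q$. Since $\log(f_1'/f_1)$ is affine in $T$,
$$0\le\mathrm{KL}(f_1'\|f_1)=\mathbb E_q\log\frac{f_1'}{f_1}\le\mathrm{KL}(q\|f_1)\le\frac{\operatorname{Var}_{\mu_1}(w)}{Z_1^2}\to0.\tag{B.2}$$
By Pinsker's inequality, $\sqrt n(x-y)$ converges in law to $N(0,x_0^2)$ under $f_1'$ as well. In particular, $f_1'$ concentrates at $x_0$.

Under $f_1'$, the density of $\log x$ is at most $(n')^{n'}e^{-n'}/\Gamma(n')$, which is bounded when $n'$ is bounded. Concentration therefore forces $n'\to\infty$, and then $y'\to x_0$. So $\rho'\to0$. Under $f_1'$, the variables $\sqrt{n'}(x-y')$ and $\sqrt n(x-y)$ now have the same nondegenerate limit law. The convergence of types theorem gives $n'/n\to1$.

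*The weight contracts.* By (2.2), $\mu_2'-\bar\mu=(\pi_1'/\pi_2')(\bar\mu-\mu_1')=O(\pi_1)$. Hence
$$\eta'\le\pi_1\sqrt n\,\Big(Z_1\sqrt{n'/n}+O(n^{-1/2})\Big)\le\big(R(x_0)+o(1)\big)\eta.$$
This is at most $\kappa\eta$ when $\rho+\eta$ is small.

*The growth factor almost increases.* Jensen's inequality and (B.2) give the usual EM ascent inequality,
$$\frac{\mathbb E_{\mu_1'}[w]}{Z_1}=\mathbb E_q\Big[\frac{f_1'}{f_1}\Big]\ge\exp\mathbb E_q\log\frac{f_1'}{f_1}\ge1.$$
Both $\rho$ and $\rho'$ are small, so $G$ has bounded mean under $f_1$ and $f_1'$. Applying (B.1) under each of them yields $Z(\mu_1')\ge Z(\mu_1)-A\eta$. ∎

*Proof of Theorem 6.1.* Define
$$W=\Delta+\frac{A\eta}{1-\kappa}.$$
By Lemma B.1, there is $c>0$ such that $W\ge c(\rho+\eta)$ whenever $\rho\le r_1$. Also $W\to0$ as $(\rho,\eta)\to0$. The set
$$U=\{0<\pi_1<1,\ \rho<r_1,\ W<cr\}$$
is therefore open and nonempty, and $\rho+\eta<r$ on it.

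For a state in $U$, Lemma B.2 gives $\rho'\le r_1$ and
$$W'\le\Delta+A\eta+\frac{A\kappa\eta}{1-\kappa}=W.$$
It follows that $\rho'+\eta'<r$. EM keeps both weights positive, so the new state is again in $U$.

By induction, $\eta^{(t)}\le\kappa^t\eta^{(0)}$, which gives the stated rate. Finally, $p\ge\pi_2f_2$ and the inequality in (4.2) give
$$\ell(f_2)-\pi_1\mathbb E_{\mu_1}[p^*/f_2]\le\ell(p)\le\ell(f_2)-\log\pi_2.$$
The expectation on the left stays bounded along the trajectory, and $\ell(f_2)\to\ell_0$. Hence $\ell(p^{(t)})\to\ell_0$. ∎
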